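# Polylogarithmic independence determines cascade probabilities on every network, up to a small change of intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascades in networks are usually evaluated by averaging over snapshots in which every edge receives an independent random delay. We show that little of this independence is needed. Consider any $N$-node network with arbitrary integer delay laws. Infinite delays are allowed, so bond percolation and the independent cascade model are included. Suppose the delays are only $q$-wise independent, with $q\ge C\varepsilon^{-4}\log^{11}(NT/\varepsilon\delta)$. Then the probability of reaching a given set by a time $t\le T$ lies, up to an additive $\delta$, between its fully independent values at infection intensities $1-\varepsilon$ and $1+\varepsilon$. The same holds for every monotone formula, with its size in place of $NT$. The main tool is a dimension-free approximation of smoothed nonnegative functions by squares of low-degree polynomials. For fixed $\varepsilon$ and polynomial time horizons, we obtain deterministic quasi-polynomial algorithms that approximate two-terminal percolation thresholds, and susceptible-infected detection times, within a factor $1+\varepsilon$. We also derandomize greedy sensor and seed selection, up to the same change of intensity.

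## 1. Introduction

Diseases, computer viruses and rumors all travel along edges that transmit unreliably. To place sensors against them, one needs the probability that a cascade reaches given nodes in time. Computing it exactly is #P-hard [23, 25]. The standard remedy is to draw *snapshots*, in which every edge is sampled independently, and to average over them [14, 25].

Zhou et al. [25] use snapshots to estimate detection time, and they propose two deterministic heuristics to replace them. They close by asking for an efficient estimator with a guarantee. Sampling provides a probabilistic guarantee. Behind the search for a deterministic one lies a structural question: **how much of the independence between edges does a cascade actually use?**

A cascade can follow very long paths and can be blocked by very large cuts, so the answer might be a power of the network size. We prove that it is polylogarithmic on every network, provided the infection probabilities may be perturbed by a factor $1\pm\varepsilon$. Nothing is assumed about degrees, expansion, symmetry or distance from criticality. Edges may fail permanently, so a cascade need not be able to repair a failure by waiting.

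### 1.1. Related work

Feng, Fu and Guo [9] recently gave a randomized approximation scheme for two-terminal reliability. Influence spread can be computed exactly on graphs of bounded pathwidth [19]. We know of no published deterministic quasi-polynomial algorithm that locates the percolation threshold of a general network within a factor $1+\varepsilon$.

The closest work is that of Benjamini, Gurel-Gurevich and Peled [3]. They asked how much independence preserves the threshold of a monotone event, and distinguished this from preserving its probability at the threshold. For crossings of the square grid, they showed that $\omega(\log N)$-wise independence preserves the threshold. Alon and Nussboim [1] studied bounded independence on the complete graph. Guo and Sun [11] reduced the randomness of rumor spreading, with guarantees in terms of expansion. The theorems of Bazzi [2] and Braverman [5] cover constant-depth circuits, and hence paths with polylogarithmically many edges. They do not cover general reachability.

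Our proof borrows several ideas. The certificates of Section 4 are nonnegative factorizations in the sense of Yannakakis [24], whose connection with monotone formulas is due to Hrubeš [12]; see also [10]. Replacing nonnegative factors by low-degree nonnegative functions is the strategy of the lower bounds for linear and semidefinite programs in [6, 15, 16]. Bounding derivatives relative to the value of a function is inspired by [13, 21]. The conformal mapping argument in Proposition 2 follows the approach of [8, 18]. The new ingredient is Theorem 1, which gives exponentially small error at polynomial degree, in a norm that bounded independence preserves.

### 1.2. Our contributions

- We prove that polylogarithmic independence determines cascade probabilities on every network, up to a factor $1\pm\varepsilon$ in intensity and an inverse-polynomial additive error. The same holds for all monotone formulas of polynomial size (Theorem 3). This bounds the threshold parameter of [3] by $O(\log^{11}N)$ for all two-terminal connection events.
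- We prove that a smoothed $[0,1]$-valued function on Gaussian space is close in $L^2$ to the square of a low-degree polynomial, with bounds independent of the dimension (Theorem 1).
- We construct an explicit quasi-polynomial family of snapshots and derive deterministic estimation and selection algorithms (Theorems 4 and 5).

The results are theoretical. The exponents are large, and we do not claim a practical replacement for sampling.

Section 2 formulates the problem. Section 3 gives the approximation by squares, and Section 4 applies it to cascades. Section 5 presents the algorithms. Section 6 contains the deferred proofs, and Section 7 concludes.

**Table 1.** Main notation.

| Variable | Description |
|---|---|
| $G=(V,E)$, $N$ | network and number of nodes |
| $\xi_e$, $T$ | delay of edge $e$ and time horizon |
| $\mathbb P_\lambda$ | law of independent delays at intensity $\lambda$ |
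| $q$ | order of independence |
| $D_\lambda(S)$, $R_\lambda(S)$ | detection time and remaining time |
| $W$, $U_\rho$ | standard Gaussian vector and noise operator |

## 2. Problem formulation

### 2.1. Cascade model

Let $G=(V,E)$ be a directed network with $N\ge2$ nodes and no parallel edges. Each edge has a delay $\xi_e\in\{0,1,2,\dots\}\cup\{\infty\}$ with an arbitrary law. Undirected edges are also allowed, as pairs of opposite arcs sharing one delay. For $A,S\subseteq V$, let $\operatorname{dist}(A,S)$ be the least total delay of a path from $A$ to $S$.

At *intensity* $\lambda>0$, the delays are independent and

$$\mathbb P_\lambda(\xi_e>t)=\mathbb P_1(\xi_e>t)^\lambda ,$$

where $\mathbb P_1$ is the given model. Two cases are of particular interest.

- In **bond percolation**, $\xi_e=0$ with probability $p_e$ and $\xi_e=\infty$ otherwise. This describes the final outcome of an independent cascade [14].
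- In the **dynamic susceptible-infected (DSI) model**, $\xi_e$ is geometric on $\{1,2,\dots\}$ with parameter $p_e>0$ [25, Theorem 2].

In both cases, intensity $\lambda$ replaces $p_e$ by $1-(1-p_e)^\lambda$, which lies between $p_e$ and $\lambda p_e$.

Fix an integer horizon $T\ge1$ and a distribution $\pi$ of initiators. The detection time, remaining time and spread are

$$D_\lambda(S)=\sum_{u}\pi(u)\sum_{t=0}^{T-1}\mathbb P_\lambda(\operatorname{dist}(u,S)>t),\qquad R_\lambda(S)=T-D_\lambda(S),$$

$$\operatorname{Sp}_\lambda(A)=\sum_v\mathbb P_\lambda(\operatorname{dist}(A,v)\le T).$$

### 2.2. Bounded independence problem

A law $\widetilde{\mathbb P}$ on the delays is *$q$-wise independent* if any set of at most $q$ delays has the same joint law as under $\mathbb P_1$. We want to bound cascade probabilities under **every** such law, with $q$ as small as possible.

## 3. Approximation by squares

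### 3.1. Preparations

Let $W$ be a standard Gaussian vector in $\mathbb R^n$, and put $\|f\|_p=(\mathbb E|f(W)|^p)^{1/p}$. All functions are measurable. Write $f=\sum_i f^{=i}$ for the Hermite decomposition. Its truncation $f^{\le d}$ is the orthogonal projection of $f$ onto the polynomials of degree at most $d$. For $-1<\rho<1$, the noise operator is

$$U_\rho f(x)=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,W\big),\qquad U_\rho f=\sum_i\rho^if^{=i}.$$

Let $|\nabla^jf|$ be the Euclidean norm of the array of all $n^j$ partial derivatives of order $j$. We use three standard facts (see [20, Chapter 11] for background).

- **(H1)** For $p\ge2$, $\|f^{=i}\|_p\le(p-1)^{i/2}\|f^{=i}\|_2$.
- **(H2)** If $f$ is bounded, then $\bar f(v)=\mathbb Ef(v+W)$ is smooth and $|\nabla^j\bar f(0)|^2=j!\,\|f^{=j}\|_2^2$.
- **(H3)** If $f$ and each of its derivatives are bounded, then $\mathbb E|\nabla^jf(W)|^2=\sum_i i(i-1)\cdots(i-j+1)\|f^{=i}\|_2^2$.

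The first is hypercontractivity. The other two follow by checking the Hermite basis.

We prepare two propositions. The first says that the square root of a smoothed function has a small Hermite tail, even if the function comes exponentially close to zero.

**Proposition 1.** *Let $0<\sigma\le1/2$, $\rho=\sqrt{1-\sigma^2}$, and let $B\ge2$ be an integer. For $f:\mathbb R^n\to[2^{-B},1]$, put $g=\sqrt{U_\rho f}$ and $i_0=2^{15}B^3/\sigma^2$. Then*

$$\|g-g^{\le i_0}\|_2\le32^{-B}.$$

**Proof.** See Section 6.1. □

Squaring an approximation requires control in $L^4$. The second proposition provides it.

**Proposition 2.** *Let $w:\mathbb R^n\to[-1,1]$, $0<s\le1$ and $d\in\mathbb N$. There is a polynomial $Q$ of degree at most $d$ such that*

$$\|U_{\exp(-s)}w-Q\|_4\le21\,s^{-3}\exp(-s^2d/9).$$

**Proof.** See Section 6.2. □

### 3.2. The square approximation

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\sigma\le1/2$, $\rho=\sqrt{1-\sigma^2}$, and let $B\ge\max\{2,\log_2(1/\sigma)\}$ be an integer. Put*

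$$d=\lceil C_0B^7\sigma^{-4}\rceil,\qquad \tau=4\cdot2^{-B}.$$

*For every $n$ and every $f:\mathbb R^n\to[0,1]$, there is a polynomial $Q$ of degree at most $d$ with $\|U_\rho f-Q^2\|_2\le\tau$.*

**Proof.** Let $g=\sqrt{U_\rho\max\{f,2^{-B}\}}$. Then $0\le g\le1$ and $|g^2-U_\rho f|\le2^{-B}$. Take $i_0$ from Proposition 1, and put $s=1/(32i_0)$ and $U=U_{\exp(-s)}$. Decompose

$$g=Uw+r,\qquad w=\sum_{j=0}^{B-1}(\mathrm{Id}-U)^jg,\qquad r=(\mathrm{Id}-U)^Bg.$$

Since $U$ contracts the supremum norm, both $|w|$ and $|r|$ are at most $2^B$.

The operator $(\mathrm{Id}-U)^B$ multiplies $g^{=i}$ by $(1-\exp(-si))^B$. This factor is at most $32^{-B}$ for $i\le i_0$, and at most $1$ for all $i$. Proposition 1 therefore gives $\|r\|_2\le2\cdot32^{-B}$. Hence

$$\|r\|_4\le\big(\|r\|_2\|r\|_\infty\big)^{1/2}\le\sqrt2\cdot4^{-B}\le2^{-B-1}.$$

Apply Proposition 2 to $2^{-B}w$. We obtain a polynomial $Q$ with $\|Uw-Q\|_4\le2^{-B-1}$, of degree

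$$O\big(s^{-2}(B+\log(1/s))\big)=O(B^7\sigma^{-4}).$$

Thus $\|g-Q\|_4\le2^{-B}$, and

$$\|g^2-Q^2\|_2\le\|g-Q\|_4\,\|g+Q\|_4\le3\cdot2^{-B}.\qquad\square$$

With the parameters of Theorem 1, define the linear operator

$$\mathcal Lf=(U_\rho f)^{\le2d}.$$

It satisfies $\mathcal L1=1$. We next show that it nearly preserves positivity under bounded independence. Write $a^-=\max\{-a,0\}$.

**Proposition 3.** *Let $Z\in\mathbb R^n$ have $4d$-wise independent standard Gaussian coordinates. For every $f:\mathbb R^n\to[0,1]$,*

$$\mathbb E\,\mathcal Lf(Z)=\mathbb Ef(W),\qquad \mathbb E\,(\mathcal Lf(Z))^-\le\tau,\qquad \|\mathcal Lf-U_\rho f\|_2\le\tau.$$

**Proof.** A polynomial of degree at most $4d$ has the same expectation at $Z$ as at $W$. This gives the first claim. Take $Q$ from Theorem 1. Since $Q^2$ has degree at most $2d$, orthogonality gives

$$\|U_\rho f-\mathcal Lf\|_2^2+\|\mathcal Lf-Q^2\|_2^2=\|U_\rho f-Q^2\|_2^2\le\tau^2 .$$

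This proves the third claim. Finally, $(\mathcal Lf)^-\le|\mathcal Lf-Q^2|$ at every point, and $(\mathcal Lf-Q^2)^2$ has degree at most $4d$. By Cauchy–Schwarz,

$$\mathbb E(\mathcal Lf(Z))^-\le\|\mathcal Lf-Q^2\|_2\le\tau.\qquad\square$$

## 4. Cascades under bounded independence

Proposition 3 costs $\tau$ for each nonnegative function to which it is applied. A network has exponentially many paths and cuts. We therefore express all of them through one short list of nonnegative functions.

### 4.1. Linear certificates

A function $F:\{0,1\}^m\to\{0,1\}$ has a *certificate of size $M\ge m$* if there are functions $f_1,\dots,f_M:\{0,1\}^m\to[0,2]$ with the following property. For every $y\in\{0,1\}^m$, there are sets $I\subseteq\{a:y_a=F(y)\}$ and $J\subseteq\{1,\dots,M\}$ such that

$$|F(x)-F(y)|=\sum_{a\in I}|x_a-y_a|-\sum_{j\in J}f_j(x)\qquad\text{for all }x\in\{0,1\}^m. \tag{1}$$

**Proposition 4.** *The following functions have certificates of size $3m$:*

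1. *reachability between two distinct nodes of a directed graph with $m$ arcs, where $x_a=1$ means that arc $a$ is open;*
2. *a formula with binary AND and OR gates and $m$ leaves, each leaf carrying its own variable.*

**Proof.** (1) Let $r_v(x)$ indicate that $v$ is reachable from the source. For each $x$ with $F(x)=1$, fix an open simple path from source to target, and let $\chi_a(x)$ indicate that $a$ lies on it. Put $\chi_a(x)=0$ if $F(x)=0$. For each arc $a=(u,v)$, list the three functions

$$1-x_a+r_v-r_u,\qquad x_a-\chi_a,\qquad \chi_a .$$

All take values in $[0,2]$.

If $F(y)=1$, let $I$ be a simple source–target path that is open in $y$. Telescoping gives

$$1-F(x)=\sum_{a\in I}(1-x_a)-\sum_{a=(u,v)\in I}\big(1-x_a+r_v(x)-r_u(x)\big).$$

If $F(y)=0$, let $I$ and $I'$ be the arcs leaving and entering the set reachable in $y$. Then $y_a=0$ on $I$. Every source–target path leaves that set once more than it enters it, so

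$$F(x)=\sum_{a\in I}x_a-\sum_{a\in I}\big(x_a-\chi_a(x)\big)-\sum_{a\in I'}\chi_a(x).$$

(2) At a gate $g=g_1\vee g_2$, list $g-g_1$, $g-g_2$ and $g_1g_2$. If $g(y)=1$, choose $i$ with $g_i(y)=1$ and use $1-g=(1-g_i)-(g-g_i)$. If $g(y)=0$, use $g=g_1+g_2-g_1g_2$. At an AND gate, do the same with $1-g$, $1-g_1$ and $1-g_2$. Expanding from the root gives (1). □

### 4.2. The comparison theorem

A *test* is an indicator $\mathbf 1[\xi_e\le t]$ with $t\in\{0,1,\dots,\infty\}$. Different tests may involve the same delay, and they may coincide.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal E$ be the event that $F$ equals $1$ on a list of $m$ tests, where $F$ has a certificate of size $M$. Let $0<\varepsilon,\delta<1/2$ and $q\ge C_1\varepsilon^{-4}\log^{11}(M/\varepsilon\delta)$. Every $q$-wise independent law satisfies*

$$\mathbb P_{1-\varepsilon}(\mathcal E)-\delta\;\le\;\widetilde{\mathbb P}(\mathcal E)\;\le\;\mathbb P_{1+\varepsilon}(\mathcal E)+\delta. \tag{2}$$

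**Proof.** Put $B=\lceil10\log_2(M/\varepsilon\delta)\rceil\ge20$ and $\sigma=\varepsilon/(24B)$. These satisfy the hypotheses of Theorem 1. Take $\rho,d,\tau,\mathcal L$ accordingly. Then $5M\tau\le\delta$, and $q\ge4d$ if $C_1$ is large enough.

*Step 1: Gaussian coordinates.* Let $\Phi$ be the standard Gaussian distribution function, and put $H(z)=-\ln(1-\Phi(z))$. Then $H(W_e)$ is exponential with mean one. Define

$$c_e(t)=-\ln\mathbb P_1(\xi_e>t)\in[0,\infty],\qquad \xi_e^\lambda(z)=\min\{t:H(z_e)\le\lambda c_e(t)\},$$

where $c_e(\infty)=\infty$. The vector $\xi^\lambda(W)$ has law $\mathbb P_\lambda$.

Draw $\xi$ from $\widetilde{\mathbb P}$. Given $\xi$, draw the coordinates $Z_e$ independently, each from the standard Gaussian law conditioned on $\xi_e^1(Z)=\xi_e$. Then $Z$ has $q$-wise independent standard Gaussian coordinates.

Let $x^\lambda(z)\in\{0,1\}^m$ be the outcomes of the tests on $\xi^\lambda(z)$, and put $Y=x^1(Z)$. We have

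$$\widetilde{\mathbb P}(\mathcal E)=\mathbb EF(Y),\qquad \mathbb P_\lambda(\mathcal E)=\mathbb EF(x^\lambda(W)).$$

*Step 2: a single test.* Let $X,X'$ be standard Gaussians with correlation $\rho$. We claim that

$$\mathbb P\big(|\ln H(X)-\ln H(X')|>\varepsilon/2\big)\le\tau. \tag{3}$$

The inequality $H\ge\Phi$ and the Mills ratio bound $\Phi'(z)\le(|z|+1)(1-\Phi(|z|))$ give

$$0\le(\ln H)'(z)\le\frac{\Phi'(z)}{\Phi(z)(1-\Phi(z))}\le2(|z|+1).$$

Except with probability $4\exp(-2B)$, both $|X|$ and $|X'|$ are at most $2\sqrt B$. In that case the event in (3) forces $|X-X'|>\varepsilon/(12\sqrt B)=2\sigma\sqrt B$. The variance of $X-X'$ is $2-2\rho\le2\sigma^2$, so this has probability at most $2\exp(-B)$. This proves (3).

Write $x^+=x^{1+\varepsilon}$ and fix a test $a$. Both $x^1_a$ and $\mathcal L(1-x_a^+)$ depend on the same single coordinate, which is exactly Gaussian under $Z$. By Proposition 3,

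$$\mathbb E\big[Y_a\,|\mathcal L(1-x_a^+)(Z)|\big]\le\tau+\mathbb E\big[x_a^1(W)\,U_\rho(1-x_a^+)(W)\big]\le2\tau. \tag{4}$$

For the last inequality, note that the expectation in the middle equals $\mathbb P\big(H(X)\le c,\ H(X')>(1+\varepsilon)c\big)$ for some $c\in[0,\infty]$. This is at most $\tau$ by (3).

*Step 3: applying the certificate.* Fix $y$ with $F(y)=1$. Substitute $x=x^+(z)$ in (1) and apply $\mathcal L$. This gives an identity of polynomials:

$$1=\mathcal L(F\circ x^+)+\sum_{a\in I}\mathcal L(1-x_a^+)-\sum_{j\in J}\mathcal L(f_j\circ x^+).$$

It holds at every point and for every such $y$. When $F(Y)=1$, we may therefore take $y=Y$ and evaluate at $Z$. Since $Y_a=1$ on $I$, we obtain

$$
\begin{aligned}
F(Y)\le{}&\mathcal L(F\circ x^+)(Z)+\big(\mathcal L(F\circ x^+)(Z)\big)^-\\
&+\sum_{a=1}^mY_a\,|\mathcal L(1-x_a^+)(Z)|+\sum_{j=1}^M\big(\mathcal L(f_j\circ x^+)(Z)\big)^- .
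\end{aligned}
$$

The right side is nonnegative, so the inequality also holds when $F(Y)=0$. Take expectations. Use (4), and apply Proposition 3 to $F\circ x^+$ and to each $\frac12f_j\circ x^+$. The result is

$$\widetilde{\mathbb P}(\mathcal E)\le\mathbb P_{1+\varepsilon}(\mathcal E)+\tau+2m\tau+2M\tau\le\mathbb P_{1+\varepsilon}(\mathcal E)+\delta.$$

*Step 4: the other direction.* Write $x^\circ=x^{1-\varepsilon}$. The argument for (4) gives $\mathbb E[(1-Y_a)|\mathcal Lx_a^\circ(Z)|]\le2\tau$. For $F(y)=0$, identity (1) becomes

$$1=\mathcal L(1-F\circ x^\circ)+\sum_{a\in I}\mathcal Lx_a^\circ-\sum_{j\in J}\mathcal L(f_j\circ x^\circ),$$

with $y_a=0$ on $I$. Repeating Step 3 yields $1-\widetilde{\mathbb P}(\mathcal E)\le1-\mathbb P_{1-\varepsilon}(\mathcal E)+\delta$. □

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider any network and delay laws as in Section 2.1. Let $0<\varepsilon,\delta<1/2$ and*

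$$q\ge C\varepsilon^{-4}\log^{11}(NT/\varepsilon\delta).$$

*For every $q$-wise independent law, all $A,S\subseteq V$ and all integers $0\le t\le T$,*

$$\mathbb P_{1-\varepsilon}(\operatorname{dist}(A,S)\le t)-\delta\;\le\;\widetilde{\mathbb P}(\operatorname{dist}(A,S)\le t)\;\le\;\mathbb P_{1+\varepsilon}(\operatorname{dist}(A,S)\le t)+\delta. \tag{5}$$

*Moreover, (2) holds for every event given by an AND/OR formula in the tests with $m$ leaves, provided $q\ge C\varepsilon^{-4}\log^{11}(m/\varepsilon\delta)$.*

**Proof.** Build a graph on $V\times\{0,\dots,t\}$. For every arc $e=(u,v)$ and all $0\le i\le j\le t$, add an arc $(u,i)\to(v,j)$ with the test $\xi_e\le j-i$. Join a new source to $A\times\{0\}$, and join $S\times\{0,\dots,t\}$ to a new target, using tests that always hold.

The target is reachable exactly when $\operatorname{dist}(A,S)\le t$, and there are $O(N^2T^2)$ arcs. Proposition 4(1) and Theorem 2 give (5). The statement about formulas follows from Proposition 4(2), since tests may be repeated. □

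### 4.3. What is necessary

The following examples adapt the tribes and majority examples of [3].

**Example 1 (logarithmic independence is necessary).** Join two nodes by $4^{\ell+1}$ internally disjoint paths of $\ell\ge2$ edges, and consider percolation with $p_e=1/2$. At intensity $1-\varepsilon>1/2$, each edge is open with probability above $1/4$. The nodes are then connected with probability at least $1-\exp(-4)$.

Now condition each path to have an odd number of closed edges. This law is $(\ell-1)$-wise independent, and it never connects the nodes. Hence Theorem 3 requires $q=\Omega(\log N)$.

**Example 2 (a power of $1/\varepsilon$ is necessary).** Take a path with an odd number $n$ of edges, delays uniform on $\{1,2\}$, and $t=(3n-1)/2$. Conditioning on the parity of the total delay gives an $(n-1)$-wise independent law. It moves the probability of arrival by time $t$ away from $1/2$ by

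$$2^{-n}\binom{n-1}{(n-1)/2}=\Theta(n^{-1/2}).$$

For $\varepsilon=\delta=n^{-2}$, the bounds in (5) are within $O(1/n)$ of $1/2$. So for large $n$, Theorem 3 requires $q\ge n=\varepsilon^{-1/2}$. In particular, the change of intensity cannot be omitted from the theorem.

## 5. Deterministic snapshots

### 5.1. The algorithm

We use the standard construction of $q$-wise independent variables from polynomials over a finite field.

**Algorithm 1.** Snapshots$(G,T,\varepsilon,\delta)$

1. Take $q$ from Theorem 3 with error $\delta/2$, and put $b=\lceil\log_2(6N^2(T+1)/\delta)\rceil$.
2. Assign distinct elements $\alpha_e\in\mathbb F_{2^b}$ to the edges. Identify this field with $\{0,\dots,2^b-1\}$.
3. For $0\le t\le T$, compute numbers $\hat p_e(t)$ within $2^{-b}$ of $\mathbb P_1(\xi_e\le t)$.
4. For each polynomial $P$ of degree less than $q$ over $\mathbb F_{2^b}$, output one snapshot. In it, edge $e$ has the least delay $t\le T$ with $2^{-b}P(\alpha_e)<\hat p_e(t)$, or delay $\infty$ if there is none.

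**Theorem 4.** *Algorithm 1 outputs $\exp\big(O(\varepsilon^{-4}\log^{12}(NT/\varepsilon\delta))\big)$ snapshots. For all $A,S\subseteq V$ and $0\le t\le T$, the fraction of snapshots with $\operatorname{dist}(A,S)\le t$ satisfies the two bounds in (5).*

**Proof.** There are $2^{bq}$ snapshots. For a uniformly random $P$, the values $P(\alpha_e)$ are uniform and $q$-wise independent. Let $\theta_e$ be further independent uniform variables on $[0,1]$, and set

$$\xi_e=\min\{t:2^{-b}(P(\alpha_e)+\theta_e)\le\mathbb P_1(\xi_e\le t)\}.$$

These delays are $q$-wise independent, so Theorem 3 applies to them. For a given $e$ and $t$, this comparison can differ from the one in step 4 for at most three values of $P(\alpha_e)$. Thus all comparisons with $t\le T$ agree, except with probability at most $3N^2(T+1)2^{-b}\le\delta/2$. □

### 5.2. Estimation and selection

In the DSI model, a small change of intensity has only a small effect on detection time.

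**Proposition 5.** *In the DSI model, $D_{c\lambda}(S)\le D_\lambda(S)\le cD_{c\lambda}(S)$ for all $c\ge1$.*

**Proof.** See Section 6.3. □

**Theorem 5.** *Let $0<\varepsilon<1/2$, and suppose all input probabilities are rational. Each of the following tasks can be performed deterministically in time*

$$\exp\big(O(\varepsilon^{-4}\log^{12}(NT/\varepsilon))\big)\cdot\operatorname{poly}(\text{input size}),$$

*where $T=1$ for percolation.*

1. ***Percolation threshold.*** *Suppose $0<p_e<1$ for all edges, and $G$ has a path from $u$ to $v\ne u$. Approximate within a factor $1+\varepsilon$ the intensity $\lambda_c$ at which $u$ reaches $v$ with probability $1/2$.*
2. ***Detection time.*** *In the DSI model, approximate $D_1(S)$ within a factor $1+\varepsilon$.*
3. ***Sensor and seed selection.*** *For arbitrary delay laws, tabulated up to time $T$, and $1\le k\le N$, find a set $S$ of size $k$ with*
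$$R_{1+\varepsilon}(S)\ge(1-1/\mathrm e-2\varepsilon)\max_{|S'|=k}R_{1-\varepsilon}(S').$$
*The same holds with $\operatorname{Sp}$ in place of $R$.*

**Proof.** In parts 1 and 2 it suffices to obtain a factor $1+O(\varepsilon)$ and then rescale $\varepsilon$.

(1) Let $f(\lambda)$ be the connection probability, and put $c_e=-\ln(1-p_e)$. We use a theorem of Birnbaum, Esary and Marshall [4]: if $X$ is formed from independent exponential variables by minima and maxima, then $\mathbb P(X>c\lambda)\le\mathbb P(X>\lambda)^c$ for $c\ge1$. The first intensity at which $u$ reaches $v$ is such a variable. Therefore

$$1-f(c\lambda)\le(1-f(\lambda))^c. \tag{6}$$

Run Algorithm 1 with $\delta=\varepsilon/10$ along a geometric sequence of intensities with ratio $1+\varepsilon$, starting just below $1/(8\sum_ec_e)$. The first estimate is below $1/2$ by a union bound. Let $\hat\lambda$ be the first intensity whose estimate is at least $1/2$. Considering a single path shows that $\hat\lambda=O(\log N/\min_ec_e)$. The number of runs is therefore polynomial in the input size and $1/\varepsilon$. Theorem 4 gives

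$$f((1+\varepsilon)\hat\lambda)\ge\tfrac12-\tfrac{\varepsilon}{10},\qquad f\Big(\tfrac{1-\varepsilon}{1+\varepsilon}\hat\lambda\Big)<\tfrac12+\tfrac\varepsilon{10}.$$

By (6), $f((1+\varepsilon)^2\hat\lambda)\ge\frac12$ and $f((1+\varepsilon)\lambda_c)\ge\frac12+\frac\varepsilon4$. Since $f$ is strictly increasing,

$$(1+\varepsilon)^{-2}\le\hat\lambda/\lambda_c\le(1+\varepsilon)^2/(1-\varepsilon).$$

(2) Take $\delta=\varepsilon/T$, and let $\hat D(S)$ be the snapshot average. An initiator in $S$ contributes exactly zero. Any other initiator has true expected detection time at least $1$, and incurs an additive error of at most $T\delta=\varepsilon$. Hence

$$(1-\varepsilon)D_{1+\varepsilon}(S)\le\hat D(S)\le(1+\varepsilon)D_{1-\varepsilon}(S).$$

Now apply Proposition 5.

(3) Take $\delta=\varepsilon/N$. The snapshot average $\hat R$ is a nonnegative combination of coverage functions. The greedy algorithm therefore finds a set $S$ with $\hat R(S)\ge(1-1/\mathrm e)\hat R(S')$ for every $S'$ of size $k$ [17]. By Theorem 4,

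$$R_{1+\varepsilon}(S)\ge(1-1/\mathrm e)R_{1-\varepsilon}(S')-2T\delta.$$

Monitoring the most likely initiator shows that the optimum is at least $T/N$, which proves the claim. For the spread, the additive loss is $2N\delta$ and the optimum is at least $1$. □

## 6. Some detailed proofs

### 6.1. Proof of Proposition 1

Put $h=U_\rho f$. Fix $x$, and let $f_x(y)=f(\rho x+\sigma y)$. This function takes values in $[0,1]$ and has mean $h(x)\ge2^{-B}$. Hence

$$\|f_x\|_{B/(B-1)}\le h(x)^{1-1/B}\le2h(x).$$

By Hölder's inequality and (H1),

$$\|f_x^{=j}\|_2^2=\mathbb E\big[f_x(W)f_x^{=j}(W)\big]\le2h(x)\,B^{j/2}\|f_x^{=j}\|_2 .$$

Also, $\mathbb Ef_x(v+W)=h(x+\sigma v/\rho)$. With $K=2\sqrt B/\sigma$, fact (H2) gives, for $j\ge1$,

$$\frac{|\nabla^jh(x)|}{j!}=\frac{(\rho/\sigma)^j}{\sqrt{j!}}\|f_x^{=j}\|_2\le K^jh(x). \tag{7}$$

For a homogeneous polynomial $u$, let $[u]$ be the Euclidean norm of its symmetric coefficient tensor. The tensor of a product is the symmetrization of the tensor product, and symmetrization is an orthogonal projection. Thus $[uu']\le[u][u']$.

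Write the formal Taylor series of $h$ at $x$ as $h(x)(1+\sum_{j\ge1}u_j)$, with $u_j$ homogeneous of degree $j$. By (7), $[u_j]\le K^j$. The term of degree $j$ in the Taylor series of $g=\sqrt h$ is

$$\sqrt{h(x)}\sum_{l=1}^j\binom{1/2}{l}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}u_{j_1}\cdots u_{j_l}.$$

There are $2^{j-1}$ compositions of $j$. The binomial coefficients have absolute value at most $1$, and $h(x)\le1$. Therefore

$$|\nabla^jg(x)|\le j!\,(2K)^j\qquad\text{for all }x\text{ and all }j\ge1.$$

Apply (H3) with $j=B$. For $i>i_0\ge2B$, we have $i(i-1)\cdots(i-B+1)\ge(i_0/2)^B$. Consequently

$$\sum_{i>i_0}\|g^{=i}\|_2^2\le\frac{(2KB)^{2B}}{(i_0/2)^B}=\left(\frac{16B^3/\sigma^2}{2^{14}B^3/\sigma^2}\right)^B=2^{-10B}.\qquad\square$$

### 6.2. Proof of Proposition 2

Put $r=\exp(-s/2)$ and

$$\Gamma(x)=1+\sum_ir^i|w^{=i}(x)|.$$

Then $\|\Gamma\|_2\le1+1/(1-r)\le5/s$. For almost every $x$, the function

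$$u_x(z)=\sum_i(rz)^iw^{=i}(x)$$

is analytic in the unit disc and bounded there by $\Gamma(x)$. For each rational $z\in(-1,1)$, it equals $U_{rz}w(x)$ for almost every $x$. By continuity, for almost every $x$ we have $|u_x|\le1$ on all of $(-1,1)$.

The map $\tanh$ sends the strip $|\operatorname{Im}\omega|<\pi/4$ conformally onto the disc, and sends the real axis onto $(-1,1)$. Apply Hadamard's three-lines theorem to $u_x\circ\tanh$ in the upper and lower halves of this strip. It gives

$$|u_x(\tanh\omega)|\le\Gamma(x)^{1/2}\qquad\text{for }|\operatorname{Im}\omega|\le\pi/8.$$

Hence the function

$$u_x\big(\tanh(\tfrac12\operatorname{artanh}\zeta)\big)=\sum_iv_i(x)\zeta^i$$

is analytic for $|\zeta|<1$ and bounded by $\Gamma(x)^{1/2}$. Cauchy's estimate gives $|v_i(x)|\le\Gamma(x)^{1/2}$, and so $\|v_i\|_4\le\sqrt{5/s}$.

The inner map vanishes at $0$ and has real Taylor coefficients. Thus $v_i$ is a real linear combination of $w^{=0},\dots,w^{=i}$, and is a polynomial of degree at most $i$.

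The inner map takes the value $r$ at

$$\zeta_0=\frac{2r}{1+r^2}=\frac1{\cosh(s/2)}\le1-\frac{s^2}9 .$$

Since $u_x(r)=U_{\exp(-s)}w(x)$ for almost every $x$, the polynomial $Q=\sum_{i\le d}\zeta_0^iv_i$ satisfies

$$\|U_{\exp(-s)}w-Q\|_4\le\sqrt{5/s}\sum_{i>d}\zeta_0^i\le21\,s^{-3}\exp(-s^2d/9).\qquad\square$$

### 6.3. Proof of Proposition 5

The first inequality follows from monotonicity. For the second we use a concave comparison, as in van den Berg and Kesten [7]; see [22] for the underlying order.

Let $p$ and $p'$ be the parameters of an edge at intensities $\lambda$ and $c\lambda$, so that $p\le p'\le cp$. Let $\gamma_p$ be geometric with parameter $p$, and put $z_p(x)=1-\mathbb E\min\{p\gamma_p,x\}$. This function is convex, and

$$z_p(jp+r)=(1-p)^j(1-r)\qquad(j=0,1,2,\dots,\ \ 0\le r\le p).$$

Suppose $x$ is a sum of numbers $r_l\in[0,p']$. Moving two of them apart while keeping their sum does not increase $\prod_l(1-r_l)$. Repeat this until at most one lies strictly between $0$ and $p'$. It follows that $z_{p'}(x)\le\prod_l(1-r_l)$.

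In particular, $z_{p'}(jp)\le(1-p)^j=z_p(jp)$. Since $z_{p'}$ is convex and $z_p$ is linear between these points, $z_{p'}\le z_p$ everywhere. Rescaling gives

$$\mathbb E\min\{\gamma_p,x\}\le\mathbb E\min\{c\gamma_{p'},x\}\qquad(x\ge0).$$

With all other delays fixed, $\min\{\operatorname{dist}(u,S),T\}$ has the form $a+\min\{\xi_e,x\}$ for some $a,x\ge0$. We may therefore replace each $\gamma_p$ by $c\gamma_{p'}$, one edge at a time, without decreasing its expectation. Finally, $\min\{cy,T\}\le c\min\{y,T\}$. Averaging over the initiator gives $D_\lambda(S)\le cD_{c\lambda}(S)$. □

## 7. Conclusions and further works

We showed that, up to a small change of intensity and a small additive error, cascade probabilities on every network are fixed by the joint laws of polylogarithmically many edges. Paths and cuts reduce the problem to polynomially many nonnegative functions. After smoothing, each of these is close to a low-degree square, and bounded independence preserves this closeness.

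Three questions remain. First, for fixed $\varepsilon$ and $\delta$, the independence needed for percolation lies between order $\log N$ and order $\log^{11}N$. Second, our algorithms take quasi-polynomial time, and we do not know whether polynomial time is possible. Third, we do not approximate two-terminal reliability at the exact given intensity. Example 2 uses finite random delays, so it leaves open whether the change of intensity is needed for percolation alone.
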